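\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Convergence Proofs for the Augmented Lagrangian\\
Primal-Dual Semismooth Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the main theorem of Deng, Deng, Hu and Wen on ALPDSN, their semismooth Newton method for multi-block convex composite optimization. The theorem asserts local superlinear convergence under partial smoothness, strict complementarity and a local error bound. Its substantial ingredient is the local smoothness of proximal mappings. We derive this from one monotonicity inequality and the implicit function theorem, without the identification and sensitivity theory of partly smooth functions. Two classical Newton estimates and a telescoping sum then give Q-quadratic convergence to a nearby solution, for every penalty parameter. We also give a short proof of the global convergence theorem. It avoids an averagedness property that is used in the original analysis and fails in general.
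\end{abstract}

\section{Introduction}
Our aim is to simplify the convergence theory of ALPDSN, a second-order method proposed by Deng, Deng, Hu and Wen \cite{DDHW} for the problem
\begin{equation}\label{prob}
\min_{x_1,\dots,x_n}\ \sum_{i=1}^n h_i(x_i)
\quad\text{s.t.}\quad \sum_{i=1}^{n-1}\mathcal A_ix_i+x_n=b .
\end{equation}
Here all spaces are finite-dimensional and Euclidean, the maps $\mathcal A_i$ are linear, and the functions $h_i$ are proper, closed and convex. The indices are split into $\mathcal I_1=\{1,\dots,n_1\}$ and $\mathcal I_2=\{n_1+1,\dots,n\}$, where $0\le n_1<n$. For $i\in\mathcal I_1$, the function $h_i$ is finite and $C^2$, and its gradient is Lipschitz continuous.

The method applies regularized Newton steps to an equation $F(w)=0$ that describes the saddle points of an augmented Lagrangian (AL). The main theorem \cite[Theorem 4.7]{DDHW} gives a Q-superlinear rate near a strictly complementary solution, even if the Jacobian there is singular. It is accompanied by a global result \cite[Theorem 4.1]{DDHW}, which says that $F(w^k)\to0$ from any initial point. All our references to \cite{DDHW} concern its arXiv text.

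\subsection{Literature review}

\subsubsection{Smoothness of proximal mappings}
Partial smoothness was introduced by Lewis \cite{Lewis}. Mifflin and Sagastiz\'abal \cite{MS} showed that proximal points of convex functions lie on the ``fast track'' of the $\mathcal{VU}$-decomposition. General theorems on the identification of the active manifold are given in \cite{HL,DL}. Local smoothness of the proximal mapping was proved by Daniilidis, Hare and Malick \cite{DHM}, and under a weaker definition of partial smoothness by Hu, Tian, Pan and Wen \cite[Lemma 4.6]{HTPW}. The latter result, stated for small proximal parameters, is the one quoted in \cite{DDHW}. More recently, Hang and Sarabi \cite{HS} obtained $C^1$ smoothness from strict proto-differentiability. Qin and Liang \cite{QL} approach identification through the subdifferential alone. They extend sharpness to nearby points $y$ of the manifold and study the interior of the union of the sets $y+t\,\partial g(y)$.

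\subsubsection{Newton methods and primal-dual flows}
For smooth monotone equations, the fast convergence of regularized Newton steps under an error bound is classical \cite{LFQY,ZT}. Lee and Wright \cite{LW} treat H\"olderian error bounds and generalized equations. The proof in \cite{DDHW} refers this part of the argument to \cite[Lemma 5.8 and Theorem 5.9]{HTPW}.

Steps with a large regularization parameter approximate the flow $\dot w=-F(w)$. The stability of such AL flows is proved in \cite{DKJ,OPJ}, and a Lyapunov function with a primal-dual cross term is used in \cite{QuLi}.

\subsection{Contributions}
The proofs below use only textbook calculus and convex analysis.

(1) \textbf{A direct proof of local smoothness.}
This is the main simplification. We compare a proximal point with the point of the active manifold that has the same tangential component. If the two differed, the subdifferential would not be monotone. Convexity then bounds the Hessian of the restricted proximal problem below by the identity, so the implicit function theorem applies. Sharpness and strict complementarity are used at a single point. We do not need their persistence along the manifold, a projection onto the manifold, or any generalized second derivative. The saving comes from convexity, and we make no claim about the nonconvex functions covered by \cite{DHM,HTPW,HS}.

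(2) \textbf{A self-contained proof of the main theorem.}
Theorem~\ref{thm:main} gives a Q-quadratic rate for the iterates, for every penalty parameter. One detail of the original statement has to be corrected: the limit is a solution near the reference solution, and can differ from it when solutions are not isolated.

(3) \textbf{Global convergence without averagedness.}
The proof of \cite[Theorem 4.1]{DDHW} uses the nonexpansiveness of $I-tF$ for small $t>0$, which can fail. The theorem is nevertheless true as stated, and we give a short proof of it.

\subsection{Organization}
Sections~\ref{sec:system} and~\ref{sec:method} recall the equation and the method. Global convergence is proved in Section~\ref{sec:global}. The main theorem is proved in Section~\ref{sec:local}, which does not depend on Section~\ref{sec:global}. Section~\ref{sec:example} gives an example that justifies the two corrections, and Section~\ref{sec:conclusions} concludes.

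\subsection{Notations}
We write $B^*$ for the adjoint of $B$ and $\Pi_T$ for the orthogonal projection onto a subspace $T$. For a convex set $\Omega$, its relative interior is $\ri\Omega$, and $\operatorname{par}\Omega$ is the subspace parallel to its affine hull. For a proper closed convex function $g$ and $\sigma>0$, let
\[
e_\sigma g(u)=\min_y\Big\{g(y)+\frac\sigma2\|y-u\|^2\Big\},
\]
and let $\prox_{g/\sigma}(u)$ be the minimizer. We use the following standard facts \cite[Chapter 6]{Beck}. The subdifferential $\partial g$ is monotone, the maps $\prox_{g/\sigma}$ and $I-\prox_{g/\sigma}$ are nonexpansive, $e_\sigma g$ is convex with gradient $\sigma(I-\prox_{g/\sigma})$, and
\begin{equation}\label{eq:prox}
y=\prox_{g/\sigma}(u)\iff\sigma(u-y)\in\partial g(y).
\end{equation}

\section{The nonlinear system of the AL saddle point}\label{sec:system}
Put $x=(x_1,\dots,x_{n-1})$ and
\[
f(x)=\sum_{i\in\mathcal I_1}h_i(x_i),\qquad
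h(y)=\sum_{i\in\mathcal I_2}h_i(y_i),\qquad
Bx+c=\Big(x_{n_1+1},\dots,x_{n-1},\ b-\sum_{i<n}\mathcal A_ix_i\Big).
\]
Then \eqref{prob} amounts to minimizing $f(x)+h(Bx+c)$. Fix any $\sigma>0$. For $w=(x,z)$ with $z=(z_i)_{i\in\mathcal I_2}$, the AL function of \cite{DDHW} is
\[
\Phi(w)=f(x)+e_\sigma h(u)-\frac1{2\sigma}\|z\|^2,\qquad u=Bx+c-z/\sigma .
\]
We derive all signs and scalings from this formula. Let $P=\prox_{h/\sigma}$, which acts blockwise through $P_i=\prox_{h_i/\sigma}$. The residual mapping $F=(F_x,F_z)=(\nabla_x\Phi,-\nabla_z\Phi)$ is given by
\begin{equation}\label{eq:F}
F_z(w)=Bx+c-P(u),\qquad F_x(w)=\nabla f(x)+B^*\big(\sigma F_z(w)-z\big).
\end{equation}
It is Lipschitz continuous. By \eqref{eq:prox}, its zero set is
\begin{equation}\label{eq:kkt}
W^*=\{(x,z):\ -z\in\partial h(Bx+c),\ \nabla f(x)=B^*z\}.
\end{equation}

\begin{assumption}\label{ass:slater}
Problem \eqref{prob} has a minimizer, and it has a feasible point with $x_i\in\ri(\operatorname{dom}h_i)$ for all $i$.
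\end{assumption}

Under this assumption, the subdifferential of $f+h(B\,\cdot+c)$ at $x$ equals $\nabla f(x)+B^*\partial h(Bx+c)$ \cite[Theorems 23.8 and 23.9]{Rock}. It contains $0$ at a minimizer, so $W^*\ne\emptyset$.

\section{The semismooth Newton method}\label{sec:method}

\subsection{The generalized Jacobian}
The set $\hat\partial F(w)$ consists of the matrices
\[
J=\begin{pmatrix}
\nabla^2f(x)+\sigma B^*(I-D)B&-B^*(I-D)\\
(I-D)B&D/\sigma
\end{pmatrix},
\]
where $D$ is block diagonal and its $i$-th block lies in the Clarke Jacobian of $P_i$ at $u_i$. (In \cite{DDHW}, $I-D$ is written as a Jacobian of $\prox_{\sigma h^*}$ by Moreau's decomposition.) If $P$ is $C^1$ near $u$, then $\hat\partial F(w)=\{F'(w)\}$.

Since $I-P_i$ is the nonexpansive gradient of a convex function, $D$ is symmetric and $0\preceq D\preceq I$. The off-diagonal blocks of $J$ cancel in $\ip{Jd}{d}$, so $\ip{Jd}{d}\ge0$. Hence
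\begin{equation}\label{eq:psd}
\|(J+\tau I)d\|\ge\tau\|d\|\qquad\text{for all $d$ and all $\tau>0$.}
\end{equation}
The matrices $J$ are also uniformly bounded. We fix $L>0$ that bounds their norms and is a Lipschitz constant of $F$.

\subsection{The globalized iteration}
The parameters of ALPDSN are $\kappa>0$, $\gamma>1$, $\nu\in(0,1)$, $\beta\in(1/2,1]$ and an integer $\zeta\ge1$. Write $F^k=F(w^k)$ and $r_k=\|F^k\|$. At iteration $k\ge0$, the method selects $J^k\in\hat\partial F(w^k)$. For $i=0,1,\dots$, it solves
\begin{equation}\label{eq:newton}
(J^k+\tau I)d=-F^k,\qquad\tau=\kappa\gamma^ir_k,
\end{equation}
until at least one of the following tests is passed:
\begin{align}
\|F(w^k+d)\|&\le\nu\max_{\max(1,k-\zeta+1)\le j\le k}r_j,\label{eq:test1}\\
\tau&\ge k^\beta.\label{eq:test2}
\end{align}
The accepted pair is denoted by $(\tau_k,d^k)$, and $w^{k+1}=w^k+d^k$. By \eqref{eq:test2}, the search is finite when $r_k>0$, and it ends at $i=0$ when $k=0$. If $r_k=0$, the method stops, and we regard the sequence as constant from then on.

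\section{Convergence analysis}

\subsection{Global convergence}\label{sec:global}
We begin with a form of the dissipation inequality for AL flows in \cite{DKJ,OPJ}. Define the linear map $S(x,z)=(-B^*z,0)$, and note that $S^2=0$.

\begin{lemma}\label{lem:monotone}
The mapping $F$ is monotone. Moreover, for $w^*\in W^*$ there is a constant $C_0$ such that $R(w):=F(w)-S(w-w^*)$ satisfies
\[
\|R(w)\|^2\le C_0\ip{F(w)}{w-w^*}\qquad\text{for all }w.
\]
\end{lemma}

\begin{proof}
Let $y=P(u)=Bx+c-F_z$ and $v=\sigma(u-y)=\sigma F_z-z$, so that $v\in\partial h(y)$. Let $\Delta$ denote the difference between the values of a quantity at two points. From $F_x=\nabla f+B^*v$ and $B\Delta x=\Delta y+\Delta F_z$, we get
\[
\ip{\Delta F}{\Delta w}
=\ip{\Delta\nabla f}{\Delta x}+\ip{\Delta v}{\Delta y}+\sigma\|\Delta F_z\|^2
\ge L_f^{-1}\|\Delta\nabla f\|^2+\sigma\|\Delta F_z\|^2 .
\]
Here $L_f>0$ is a Lipschitz constant of $\nabla f$, and we used the monotonicity of $\partial h$ and the cocoercivity of $\nabla f$ \cite[Theorem 5.8]{Beck}. Thus $F$ is monotone. By \eqref{eq:F} and \eqref{eq:kkt},
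\[
R(w)=\big(\nabla f(x)-\nabla f(x^*)+\sigma B^*F_z(w),\ F_z(w)\big).
\]
The second claim follows by taking the two points to be $w$ and $w^*$.
\end{proof}

\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass:slater}, every sequence generated by ALPDSN satisfies $F(w^k)\to0$.
\end{theorem}

\begin{proof}
We may assume that $r_k>0$ for all $k$. Put $t_k=1/\tau_k$. By \eqref{eq:psd} and \eqref{eq:newton},
\begin{equation}\label{eq:euler}
\|d^k\|\le t_kr_k,\qquad\|d^k+t_kF^k\|=t_k\|J^kd^k\|\le Lt_k^2r_k .
\end{equation}
The difference $\Delta F=F^{k+1}-F^k$ satisfies $\ip{\Delta F}{d^k}\ge0$ and $\|\Delta F\|\le L\|d^k\|$. Therefore
\[
r_{k+1}^2=r_k^2-2\ip{\Delta F}{\tau_kd^k+J^kd^k}+\|\Delta F\|^2\le(1+3L^2t_k^2)\,r_k^2 .
\]
The products $\pi_k=\prod_{1\le j<k}(1+3L^2j^{-2\beta})$ increase to a finite limit because $\beta>1/2$. Set $\rho_k=r_k/\pi_k$, and call a step $k\ge1$ \emph{successful} if it passes \eqref{eq:test1}. At a successful step, $\rho_{k+1}\le\nu\max_j\rho_j$, with $j$ ranging as in \eqref{eq:test1}. At any other step, $t_k\le k^{-\beta}$, and so $\rho_{k+1}\le\rho_k$. In particular, $\rho_k\le\rho_1$ for all $k\ge1$.

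Suppose that infinitely many steps are successful. If $m$ is the last one before a large index $k$, then $\rho_k\le\rho_{m+1}\le\nu\sup_{j>m-\zeta}\rho_j$. Letting $k\to\infty$ gives $\limsup\rho_k\le\nu\limsup\rho_k$. Hence $r_k\to0$.

Suppose now that only finitely many steps are successful. Then $\rho_k$ is eventually nonincreasing, so $r_k$ has a limit $r_\infty$. Also $\sum t_k^2<\infty$. Since the first admissible $i$ is taken, $\tau_k\le\max\{\kappa r_k,\gamma k^\beta\}$, and thus $\sum t_k=\infty$. Fix $w^*\in W^*$, and put $e^k=w^k-w^*$ and $R^k=R(w^k)$. For large $k$, \eqref{eq:euler} and $r_k\le L\|e^k\|$ give
\[
\|e^{k+1}\|^2\le(1+3L^2k^{-2\beta})\|e^k\|^2-2t_k\ip{F^k}{e^k}.
\]
Divide by $\pi_{k+1}$, sum, and apply Lemma~\ref{lem:monotone}. This shows that $\{e^k\}$ is bounded and $\sum t_k\|R^k\|^2<\infty$.

Following the cross-term idea of \cite{QuLi}, consider the bounded sequence $E_k=\ip{e^k}{Se^k}$. We have $Se^k=F^k-R^k$, and hence $SF^k=SR^k$. By \eqref{eq:euler}, there is a constant $C_1$ such that
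\[
E_{k+1}-E_k=-t_k\ip{F^k}{Se^k}-t_k\ip{e^k}{SF^k}+O(t_k^2)
\le-t_kr_k^2+C_1t_k\|R^k\|+C_1t_k^2 .
\]
If $r_\infty>0$, then $C_1\|R^k\|\le r_\infty^2/2+C_1^2\|R^k\|^2/(2r_\infty^2)$. Thus $E_{k+1}-E_k$ is at most $-t_k(r_k^2-r_\infty^2/2)$ plus a summable term. This forces $E_k\to-\infty$, a contradiction.
\end{proof}

\subsection{Local convergence}\label{sec:local}

\subsubsection{Local smoothness}
We use the same notion of partial smoothness as \cite{DDHW}. Its prox-regularity requirement is automatic for closed convex functions and is omitted.

\begin{definition}\label{def:ps}
Let $p\ge2$. A proper closed convex function $g$ is \emph{$C^p$-partly smooth} at $\bar y$ for $\bar v\in\partial g(\bar y)$ if there is an embedded $C^p$ manifold $\M$ through $\bar y$ with the following properties.
\begin{itemize}
\item[(i)] The restriction of $g$ to $\M$ is $C^p$ near $\bar y$.
\item[(ii)] The normal space of $\M$ at $\bar y$ is $\operatorname{par}\partial g(\bar y)$.
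\item[(iii)] For every $v\in\partial g(\bar y)$ sufficiently close to $\bar v$ and every sequence $y_j\to\bar y$ in $\M$, there are $v_j\in\partial g(y_j)$, defined for large $j$, with $v_j\to v$.
\end{itemize}
\end{definition}

In the next proof, the graph parametrization of $\M$ comes from $\mathcal{VU}$-theory \cite{MS}. Testing a limit of unit normals against (iii) is a device of Lewis \cite[Proposition 2.10]{Lewis}, who uses it to propagate (ii) along $\M$. Here we combine it with monotonicity to locate the proximal point directly.

\begin{lemma}\label{lem:smooth}
Let $g$ be $C^p$-partly smooth at $\bar y$ for $\bar v\in\ri\partial g(\bar y)$. Then, for every $\sigma>0$, the mapping $\prox_{g/\sigma}$ is $C^{p-1}$ near $\bar y+\bar v/\sigma$.
\end{lemma}

\begin{proof}
Replacing $g/\sigma$ by $\big(g(\bar y+\cdot)-g(\bar y)-\ip{\bar v}{\cdot}\big)/\sigma$ only translates the graph of the proximal mapping. So we may assume that $\sigma=1$, $\bar y=\bar v=0$ and $g\ge g(0)=0$. Then $Q=\prox_g$ is continuous and $Q(0)=0$.

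Let $T$ and $N$ be the tangent and normal spaces of $\M$ at $0$. Near $0$, the manifold is a graph over $T$. That is, it is parametrized by a $C^p$ map $\varphi$, defined for small $a\in T$, with $\varphi(0)=0$ and $\Pi_T\varphi(a)=a$. Put $a(u)=\Pi_TQ(u)$. We claim that
\begin{equation}\label{eq:ident}
Q(u)=\varphi(a(u))\qquad\text{for all small }u.
\end{equation}
The difference of the two sides lies in $N$. If the claim fails, there is therefore a sequence $u_j\to0$ such that
\[
\omega_j:=\frac{Q(u_j)-\varphi(a(u_j))}{\|Q(u_j)-\varphi(a(u_j))\|}\ \longrightarrow\ \omega\in N,\qquad\|\omega\|=1 .
\]
By (ii) and $0\in\ri\partial g(0)$, we have $\epsilon\omega\in\partial g(0)$ for all small $\epsilon>0$. For one such $\epsilon$, (iii) provides $v_j\in\partial g(\varphi(a(u_j)))$ with $v_j\to\epsilon\omega$. Since $u_j-Q(u_j)\in\partial g(Q(u_j))$, the monotonicity of $\partial g$ gives
\[
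0\le\ip{u_j-Q(u_j)-v_j}{\omega_j}\ \longrightarrow\ -\epsilon .
\]
This contradiction proves \eqref{eq:ident}. If $T=\{0\}$, then $Q$ vanishes near $0$ and we are done.

Otherwise, \eqref{eq:ident} shows that, for small $u$, the point $a(u)$ minimizes over $a$ the $C^p$ function
\[
\psi(a,u)=g(\varphi(a))+\tfrac12\|\varphi(a)-u\|^2 .
\]
Hence $\nabla_a\psi(a(u),u)=0$. Moreover, $\psi(a,0)\ge\frac12\|\varphi(a)\|^2\ge\frac12\|a\|^2$, with equality at $a=0$, so $\nabla^2_{aa}\psi(0,0)\succeq I$. By the implicit function theorem, the zeros of $\nabla_a\psi$ near $(0,0)$ form the graph of a $C^{p-1}$ function of $u$. Since $a(u)\to0$ as $u\to0$, this function coincides with $a(\cdot)$ near $0$. Thus $Q=\varphi\circ a$ is $C^{p-1}$ near $0$.
\end{proof}

\subsubsection{Superlinear convergence}
For $\tilde w=(\tilde x,\tilde z)\in W^*$, put $\tilde x_n=b-\sum_{i<n}\mathcal A_i\tilde x_i$. Let $\tilde v_i=\nabla h_i(\tilde x_i)$ for $i\in\mathcal I_1$ and $\tilde v_i=-\tilde z_i$ for $i\in\mathcal I_2$. By \eqref{eq:kkt}, $\tilde v_i\in\partial h_i(\tilde x_i)$ for all $i$.

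\begin{definition}
\emph{Strict complementarity} holds at $\tilde w$ if $\tilde v_i\in\ri\partial h_i(\tilde x_i)$ for all $i\in\mathcal I_2$. The \emph{local error bound} holds at $\tilde w$ if there is $\mu>0$ such that
\begin{equation}\label{eq:eb}
\|F(w)\|\ge\mu\dist(w,W^*)\qquad\text{for all $w$ near }\tilde w.
\end{equation}
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that strict complementarity and the local error bound hold at $\tilde w\in W^*$, and that each $h_i$ is $C^p$-partly smooth at $\tilde x_i$ for $\tilde v_i$, with $p\ge3$. Then there are $\delta,M>0$ with the following property. If an iterate of ALPDSN satisfies $\|w^\ell-\tilde w\|\le\delta$, then $w^k$ converges to some $w^\infty\in W^*$, and
\[
\|w^\infty-\tilde w\|\le M\|w^\ell-\tilde w\|,\qquad
\|w^{k+1}-w^\infty\|\le M\|w^k-w^\infty\|^2\quad\text{for all }k\ge\ell .
\]
In particular, the convergence is Q-superlinear. If $\tilde w$ is isolated in $W^*$, then $\delta$ can be chosen so that $w^\infty=\tilde w$.
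\end{theorem}

\begin{proof}
For $i\in\mathcal I_1$, the set $\partial h_i(\tilde x_i)$ is a singleton. By Definition~\ref{def:ps}(ii), the manifold is then open, so $h_i$ is $C^3$ near $\tilde x_i$. For $i\in\mathcal I_2$, Lemma~\ref{lem:smooth} shows that $P_i$ is $C^2$ near $\tilde x_i+\tilde v_i/\sigma$, which is the value of $u_i$ at $\tilde w$. Thus $F$ is $C^2$ near $\tilde w$. Choose $K>0$ and a ball $U$ centered at $\tilde w$ on which \eqref{eq:eb} holds, $\hat\partial F=\{F'\}$, and
\begin{equation}\label{eq:taylor}
\|F(w+s)-F(w)-F'(w)s\|\le K\|s\|^2\qquad\text{whenever }w,\ w+s\in U .
\end{equation}

We first derive the two classical one-step estimates (cf.\ \cite{LFQY,ZT} and \cite[Lemmas 2.1 and 2.2]{LW}). Let $w^k\notin W^*$ be close to $\tilde w$, so that $r_k\le L\|w^k-\tilde w\|$ is small. Let $d$ solve \eqref{eq:newton} with $\tau=\kappa r_k$, and let $w^k+s$ be a point of the closed set $W^*$ nearest to $w^k$. Then $\|s\|\le r_k/\mu$, so $w^k+s\in U$, and
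\[
(J^k+\tau I)(d-s)=-(F^k+J^ks)-\tau s .
\]
By \eqref{eq:psd} and \eqref{eq:taylor}, it follows that $\tau\|d-s\|\le K\|s\|^2+\tau\|s\|$. Hence
\begin{equation}\label{eq:step}
\|d\|\le Cr_k,\qquad C:=\frac2\mu+\frac K{\kappa\mu^2}.
\end{equation}
So $w^k+d\in U$ as well, if $w^k$ is close enough to $\tilde w$. Since $F^k+J^kd=-\tau d$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:residual}
\|F(w^k+d)\|\le\tau\|d\|+K\|d\|^2\le C'r_k^2,\qquad C':=\kappa C+KC^2 .
\end{equation}

Choose $\varepsilon>0$, independent of $k$, such that $\|w^k-\tilde w\|\le\varepsilon$ implies \eqref{eq:step}, \eqref{eq:residual} and $C'r_k\le\nu$. For such an iterate the first trial step is accepted, by \eqref{eq:test1} if $k\ge1$ and by \eqref{eq:test2} if $k=0$. With $\Lambda=C/(1-\nu)$, we obtain
\begin{equation}\label{eq:telescope}
r_{k+1}\le C'r_k^2\le\nu r_k,\qquad\|w^{k+1}-w^k\|\le\Lambda(r_k-r_{k+1}).
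\end{equation}
These inequalities hold trivially if $w^k\in W^*$.

The last inequality is of Caristi's type \cite{Caristi}. It shows that the step does not increase the quantity $\|w^k-\tilde w\|+\Lambda r_k$. Take $\delta=\varepsilon/(1+\Lambda L)$. At $k=\ell$, this quantity is at most $(1+\Lambda L)\|w^\ell-\tilde w\|\le\varepsilon$. By induction, the same bound and \eqref{eq:telescope} hold for all $k\ge\ell$. Thus $r_k\to0$, and summing \eqref{eq:telescope} shows that $w^k$ converges to some $w^\infty\in W^*$ with $\|w^k-w^\infty\|\le\Lambda r_k$. Consequently, $\|w^\infty-\tilde w\|\le(1+\Lambda L)\|w^\ell-\tilde w\|$ and
\[
\|w^{k+1}-w^\infty\|\le\Lambda r_{k+1}\le\Lambda C'r_k^2\le\Lambda C'L^2\|w^k-w^\infty\|^2 .
\]
If $\tilde w$ is isolated, we take $\varepsilon$ smaller than its distance to the rest of $W^*$, and then $w^\infty=\tilde w$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.7]{DDHW} imply those of Theorem~\ref{thm:main}, which needs neither Slater's condition nor semismoothness. The statement in \cite{DDHW} names $\tilde w$ itself as the limit. This cannot hold for a nonisolated $\tilde w$, since the method may be started at another solution arbitrarily close to it. Theorem~\ref{thm:main} therefore contains the literal statement in every case where it is true.
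\end{remark}

\section{An example}\label{sec:example}
In \eqref{prob}, take $n=2$, $n_1=1$, $x_1=(\xi,\eta)\in\R^2$, $\mathcal A_1x_1=\xi$ and $b=0$. Let $h_1=0$, and let $h_2$ be the indicator function of $\{0\}\subset\R$. Then
\[
F(\xi,\eta,z)=(\sigma\xi+z,\ 0,\ -\xi),\qquad W^*=\{0\}\times\R\times\{0\}.
\]
Assumption~\ref{ass:slater} holds, and $h_1$ and $h_2$ are partly smooth relative to $\R^2$ and $\{0\}$, respectively. Strict complementarity holds because $\partial h_2(0)=\R$, and the error bound holds because $F$ is linear.

The second row of \eqref{eq:newton} reads $\tau d_\eta=0$, so the method never changes $\eta$. No sequence with $\eta^0\ne0$ converges to $\tilde w=0$, however close to it the sequence starts.

Moreover, for $w=(0,0,1)$ we have $\|w-tF(w)\|^2=1+t^2>\|w\|^2$, while $F(0)=0$. Thus $I-tF$ is not nonexpansive for any $t>0$, contrary to \cite[Lemma 2.5(iv)]{DDHW}.

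\section{Conclusions}\label{sec:conclusions}
For convex functions, the local smoothness needed by ALPDSN follows from the monotonicity of the subdifferential and the implicit function theorem. The main theorem of \cite{DDHW}, with a quadratic rate, then requires only two Taylor estimates and a telescoping sum. The global theorem also holds, with the dissipation inequality of the AL function and a cross term taking the place of averagedness.

\end{document}
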